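\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Wc}{\mathcal{W}_2^{\mathrm{COT}}}
\newcommand{\PLeb}{\mathcal{P}_2^{\mathrm{Leb}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
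\newcommand{\proofpart}[1]{\par\medskip\noindent\emph{#1.}\ }

\title{Slow Training of Infinitely Deep and Wide Transformers\\ on Rational Vocabularies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barboni, Furuya, de Hoop and Peyr\'e proved that gradient flow trains an infinitely deep and wide attention-only Transformer to zero risk when its Neural Tangent Kernel (NTK) is positive definite and the initial risk is small. We ask whether, for a fixed target, the training time is bounded uniformly in the context length $n$. The answer depends on the arithmetic of the token embeddings.
We consider a vocabulary of $m$ points in $\RR^d$, $d\ge2$, and a separate query token. We train with the squared loss on all contexts of length $n$ whose token frequencies lie in a fixed compact window of the open simplex. Initializations have bounded, centered value matrices and bounded fourth moments, as does FixUp with Gaussian queries.
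For every rational vocabulary with $m\ge 2d+2$ we construct one smooth target on which gradient flow removes only a vanishing fraction of the risk before time $\exp(cn/\log^2 n)$. This holds however small the amplitude of the target, although for small amplitudes a zero-risk Transformer, the same for all $n$, lies close to the initialization. For prime $n$, suitable windows and depth-independent initializations with fully supported query parameters, the NTK is also positive definite.
For these initializations we obtain a dichotomy: the time to halve the risk stays bounded in $n$, for every smooth target supported inside the window and taken at small amplitude, if and only if the embeddings are affinely independent over $\QQ$.
The obstruction is a linear PDE in the token frequencies, forced on attention by additive relations among the embeddings.
\end{abstract}

\section{Introduction}

Mean-field models describe a Transformer~\cite{vaswani} by how it acts on the distribution of its tokens, so a single set of equations covers all context lengths. One may hope that training guarantees inherit this uniformity. The convergence theorem of~\cite{source} depends on the contexts through the least eigenvalue $\lambda_0$ of a tangent kernel, and a linear independence condition ensures $\lambda_0>0$ for finite contexts. But $\lambda_0$ describes the worst labels. It leaves open whether a fixed, smooth, realizable target is learned in a time that is bounded, or at least polynomial, in the context length. We show that neither improvement holds in general.

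\subsection{Previous Works}

\paragraph{Mean-Field Training of Transformers}
The description of attention as a PDE on token distributions comes from~\cite{sander,geshkovski}. Training in the joint limit of depth and width was studied with weight decay in~\cite{gao}. It was studied as a conditional Wasserstein gradient flow in~\cite{source}, following the theory for ResNets in~\cite{resnet}. We use the model of~\cite{source} without change. Herty and Liu~\cite{herty} have since proved a further local convergence theorem for deep Transformers, again under non-degeneracy of the NTK. For a single attention layer, Petit, Poon and Peyr\'e~\cite{petit} give conditions under which the limit of the flow, if it exists, is a global minimizer. None of these results decides whether long contexts slow down the learning of a fixed target.

\paragraph{Small Eigenvalues and Slow Gradient Descent}
Smooth kernels have rapidly decaying eigenvalues~\cite{belkin}, so in the lazy regime~\cite{lazy} some labels are fitted slowly. Such labels change with the training set, and the argument says nothing once the features move. Nonlinear lower bounds are known for parities in growing dimension~\cite{failures}, for designed chains of saddles~\cite{du}, and for linear networks of growing depth~\cite{shamir}. That vanishing low-order terms produce a long plateau is a familiar principle, behind the information exponent~\cite{benarous} and the analysis of small initializations~\cite{jacot,rawal}. We use this principle too. In our example, however, the dimension, architecture, initialization and target can all be held fixed while the context length grows, and the tangent kernel is positive definite.

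\paragraph{Expressivity of Attention}
Deep Transformers with MLP layers approximate continuous in-context maps~\cite{furuya}, and self-attention is injective on sequences of bounded length for suitable embeddings~\cite{madden}. It was observed in~\cite{source} that convolution identities between contexts make the NTK singular. That observation is our starting point: we show that the algebra behind it still obstructs training when no such identity holds. Our construction of zero-risk networks combines the Fourier representation of wide layers~\cite{irie} with commutators of flows, a standard tool in ensemble control~\cite{agrachev}.

\paragraph{Differential Equations from Additive Relations}
Relations among the exponents of a polynomial give differential equations in its coefficients, as in the hypergeometric systems of Gelfand, Kapranov and Zelevinsky~\cite{gkz}. Annihilating operators are also the classical obstruction to the density of ridge functions~\cite{linpinkus}. We obtain our operator by the dimension count that Lipshitz used for D-finite series~\cite{lipshitz}.

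\subsection{Our Contributions}

The results are governed by the \emph{rank} $\kappa$ of a vocabulary $\{y_1,\dots,y_m\}\subset\RR^d$, the dimension over $\QQ$ of the span of the differences $y_a-y_b$. Almost every vocabulary has $\kappa=m-1$. A vocabulary with rational coordinates has $\kappa\le d$. We take $d\ge2$, a query outside the vocabulary, token frequencies in a compact window of the open simplex, and the centered initializations of Definition~\ref{def:centered}.

\textbf{Training on a Finite Vocabulary (Section~\ref{sec:training}):}
When $m\ge2\kappa+2$, Theorem~\ref{thm:slow} gives a smooth target on which gradient flow stalls for a time $\exp(cn/\log^2n)$. When $\kappa+2\le m\le2\kappa+1$, it gives a time $cn/\log^2n$. At small amplitude the target is computed exactly by a Transformer near the initialization. When $\kappa=m-1$ and the initialization has full query support, Theorem~\ref{thm:fast} shows that every continuous target of small enough amplitude is learned to a prescribed accuracy, relative to that amplitude, in a time independent of the training set.

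\textbf{Arithmetic of Attention Features (Section~\ref{sec:arithmetic}):}
If $k\kappa<m-1$, products of attention weights taken at $k$ queries satisfy a common linear PDE in the token frequencies (Proposition~\ref{prop:pde}). This produces the hard targets. Proposition~\ref{prop:prime} shows that the contexts of a given prime length that use every token, apart from those on finitely many hyperplanes, satisfy the independence condition of~\cite{source}. The lower bound therefore holds under that condition.

\paragraph{Notations}
We write $|\cdot|$ for Euclidean and Frobenius norms, and use multi-index notation for powers and derivatives. For a compactly supported probability measure $\mu$ and a unit vector $\ee$, we set $g_\mu(\xi)=\log\int e^{\ip{\xi}{y}}\dd\mu(y)$ and $g_{\mu,\ee}(r)=g_\mu(r\ee)$. The Fourier transform is $\hat\psi(\zeta)=\int e^{-i\ip{\zeta}{z}}\psi(z)\dd z$. Positive constants $c,C$ may change from line to line. They never depend on the context length $n$, the sample size $N$ or the amplitude $\eps$.

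\section{Training mean-field Transformers on a finite vocabulary}\label{sec:training}

We recall the model, state the two theorems, and derive them from an expansion of the output near initialization. The algebraic inputs are proved in Section~\ref{sec:arithmetic}.

\subsection{Mean-field model and gradient flow}

Fix $d\ge2$, a vocabulary $Y=\{y_1,\dots,y_m\}\subset\RR^d$ of $m\ge2$ distinct points with rank $\kappa$, a query $x\notin Y$ and a unit vector $v$. Let
\[
\Delta=\Big\{w\in(0,1)^m:\sum_aw_a=1\Big\},\qquad \mu_w=\sum_aw_a\delta_{y_a}.
\]
Derivatives and integrals on $\Delta$ refer to the coordinates $(w_1,\dots,w_{m-1})$. Fix also a \emph{window} $W$, that is, a compact subset of $\Delta$ with non-empty interior. Up to the order of their tokens, the contexts of length $n$ in the window are indexed by
\[
W_n=W\cap n^{-1}\ZZ^m .
\]
For large $n$ we have $cn^{m-1}\le\#W_n\le n^{m-1}$.

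A head has parameters $\theta=(\omega,V)\in\Theta$, where $\omega=(Q,q)\in\RR^{d\times d}\times\RR^d$ and $V\in\RR^{d\times d}$. In a context $\mu$ it gives a token $y$ the velocity $V\nabla g_\mu(Qy+q)$. A Transformer is an element $\rho$ of $\PLeb$, the probability measures on $[0,1]\times\Theta$ with finite second moment and uniform depth marginal. This space carries the distance
\[
\Wc(\rho,\rho')^2=\int_0^1\mathcal W_2\big(\rho(\cdot|s),\rho'(\cdot|s)\big)^2\dd s .
\]
The state is $z=(z_0,z_1,\dots,z_m)\in(\RR^d)^{m+1}$, with the query in block $0$. Put
\[
[\Mm_\omega(w,z)]_i=\frac{\sum_{a=1}^m w_ae^{\ip{Qz_i+q}{z_a}}z_a}{\sum_{a=1}^m w_ae^{\ip{Qz_i+q}{z_a}}},
\qquad \Aa_\theta=V\Mm_\omega ,
\]
where $V$ acts on each block. The forward pass is the unique solution~\cite[Prop.~1]{source} of
\begin{equation}\label{eq:forward}
\dot z(s)=\int_\Theta\Aa_\theta(w,z(s))\dd\rho(\theta|s),\qquad z(0)=\bar z=(x,y_1,\dots,y_m).
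\end{equation}
We write $F_\rho(w)=z_0(1)-x$ for the displacement of the query.

A training set is a family $w^1,\dots,w^N\in W$. It defines the product $\ip{F}{G}_N=\frac1N\sum_j\ip{F(w^j)}{G(w^j)}$ and the norm $\|\cdot\|_N$. Given a target $f:W\to[-1,1]$ and an amplitude $\eps\in(0,1]$, the context $\mu_w$ has label $x+\eps f(w)v$, and the risk is
\[
\Ll(\rho)=\tfrac12\|F_\rho-\eps fv\|_N^2 .
\]
Let $U(s)$ be the propagator from depth $s$ to depth $1$ of the linearization of~\eqref{eq:forward}, and let
\[
J_\rho(s,\theta,w)=[U(s)\,\D_\theta\Aa_\theta(w,z(s))]_0 .
\]
The gradient field of~\cite[Def.~2]{source} is then
\begin{equation}\label{eq:gradient}
\nabla\Ll[\rho](s,\theta)=\frac1N\sum_jJ_\rho(s,\theta,w^j)^\top\big(F_\rho(w^j)-\eps f(w^j)v\big),
\end{equation}
and $|\nabla\Ll|(\rho)$ denotes its norm in $L^2(\rho)$. By~\cite[Thms.~1--3]{source}, if $V$ is bounded on the support of $\rho_0$, there is a unique gradient flow $(\rho_t)_{t\ge0}$. It satisfies $\frac{\mathrm d}{\mathrm dt}\Ll(\rho_t)=-|\nabla\Ll|^2(\rho_t)$ and has metric speed at most $|\nabla\Ll|(\rho_t)$. By the Cauchy--Schwarz inequality,
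\begin{equation}\label{eq:energy}
\Wc(\rho_t,\rho_{t'})^2\le(t'-t)\big(\Ll(\rho_t)-\Ll(\rho_{t'})\big),\qquad 0\le t\le t'.
\end{equation}

\begin{definition}\label{def:centered}
An initialization $\rho_0\in\PLeb$ is \emph{$M$-centered} if $|V|\le M$ on its support, $\int|\theta|^4\dd\rho_0\le M$, and $V$ has conditional mean zero given $(s,\omega)$. It is \emph{centered} if this holds for some $M$. It has \emph{full query support} if $\rho_0=\mathrm{Leb}\otimes\bar\rho$ and the law of $\omega$ under $\bar\rho$ has full support.
\end{definition}

Subject to the moment bound, centered initializations include FixUp ($V=0$)~\cite{fixup} and all bounded sign-symmetric choices of $V$, with finitely or infinitely many heads. Their velocity field in~\eqref{eq:forward} vanishes identically for a.e.\ $s$. Hence $F_{\rho_0}=0$ and $\Ll(\rho_0)=\frac12\eps^2\|f\|_N^2$.

For such $\rho_0$, the constant $\lambda_0$ of~\cite{source} is the average over $s$ of the minimum of the quadratic form
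\[
(\mathfrak m^j_i)\in(\RR^d)^{N(m+1)}\ \longmapsto\ \int_\Theta\Big|\sum_{j,i}\mathfrak m^j_i\otimes\nabla g_{\mu_{w^j}}(Q\bar z_i+q)\Big|^2\dd\rho_0(\theta|s)
\]
on the sphere $\sum_j(\sum_i|\mathfrak m_i^j|)^2=1$. The contexts are \emph{strongly independent} if, for some unit vector $\ee$, the identity of $\RR$ and the $N$ functions $g_{\mu_{w^j},\ee}$ are linearly independent. Strong independence and full query support give $\lambda_0>0$~\cite[Props.~5, 7, 8]{source}. The convergence theorem~\cite[Thm.~4]{source} states that, for a constant $c>0$ depending on a bound for the second moment of $\rho_0$,
\begin{equation}\label{eq:source}
\Ll(\rho_0)<cN^{-3}\lambda_0^3\quad\Longrightarrow\quad\Ll(\rho_t)\le e^{-c\lambda_0t/N}\Ll(\rho_0)\ \text{ for all }t\ge0.
\end{equation}

\subsection{Dependence of the training time on the context length}

The exceptional set $E_Y\subset\Delta$ below is a finite union of proper affine subspaces, intersected with $\Delta$. It is defined in Proposition~\ref{prop:prime}. In particular, a window can avoid it and still fill almost all of the volume of $\Delta$.

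\begin{theorem}[Slow training]\label{thm:slow}
Assume $\kappa<m-1$. There is a non-zero $f\in C_c^\infty(\operatorname{int}W)$ with $|f|\le1$, depending only on $Y$ and $W$, such that for every $M$ there are $c,C,n_0,\eps_0>0$ with the following properties. Let $\rho_0$ be $M$-centered, let $n\ge n_0$ and $\eps\in(0,1]$, and take $W_n$ as the training set.
\begin{enumerate}
\item[(i)] The gradient flow satisfies $\Ll(\rho_t)\ge\big(1-e^{-cn/\log^2n}\big)\Ll(\rho_0)>0$ for all $t\le T_n$, where
\[
T_n=\begin{cases}\exp(cn/\log^2n)&\text{if }m\ge2\kappa+2,\\ cn/\log^2n&\text{otherwise.}\end{cases}
\]
\item[(ii)] If $\eps\le\eps_0$, there is $\rho^*\in\PLeb$, depending on $\rho_0$ and $\eps$ but not on $n$, such that $\Ll(\rho^*)=0$ and $\Wc(\rho_0,\rho^*)\le C\eps^{1/(2d+8)}$.
\item[(iii)] If $n$ is prime and $W\cap E_Y=\emptyset$, the training contexts are strongly independent. If moreover $\rho_0$ has full query support, then $\lambda_0>0$.
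\end{enumerate}
\end{theorem}

\begin{theorem}[Training in bounded time]\label{thm:fast}
Assume $\kappa=m-1$, and let $\rho_0$ be centered with full query support. For every continuous $f:W\to[-1,1]$ and every $\eta>0$, there are $T,\eps_0>0$ such that $\Ll(\rho_T)\le\eta\eps^2$ for all $\eps\le\eps_0$ and all training sets in $W$.
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Let $\rho_0$ be centered with full query support, and let $t_n(f,\eps)\in[0,\infty]$ be the first time at which the risk on $W_n$ is halved. The following are equivalent:
\begin{enumerate}
\item[(a)] for every non-zero $f\in C_c^\infty(\operatorname{int}W)$ with $|f|\le1$, one has $\limsup_nt_n(f,\eps)<\infty$ for all small enough $\eps$;
\item[(b)] $\kappa=m-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Convergence of Riemann sums gives $\|f\|_N^2\ge\frac12\int f^2$ on $W_n$ for large $n$. If (b) holds, apply Theorem~\ref{thm:fast} with $\eta=\frac18\int f^2$. If it fails, Theorem~\ref{thm:slow}(i) gives an $f$ with $t_n(f,\eps)\to\infty$ for every $\eps$.
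\end{proof}

\begin{remark}
Suppose $m\ge2\kappa+2$. Since $N\le n^{m-1}$, Theorem~\ref{thm:slow} rules out a version of~\eqref{eq:source} with a halving time polynomial in $N$ and $n$. This remains so if one assumes a fixed smooth target, independent contexts, an arbitrarily small initial risk and an arbitrarily close global minimizer. The bound is uniform in $\eps\le1$, so it also covers amplitudes outside the basin in~\eqref{eq:source}. The initialization may even be chosen with knowledge of the data, provided it is $M$-centered.

Degeneration of $\lambda_0$ does not by itself explain the plateau. For every vocabulary $\lambda_0=O(n^{-2})$, because $W_n$ contains two points at distance $O(1/n)$. This includes the vocabularies of Theorem~\ref{thm:fast}.
\end{remark}

\subsection{The risk landscape near a centered initialization}

The attention weights at a query vector $\xi\in\RR^d$ are
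\[
p_a(w,\xi)=\frac{w_ae^{\ip{\xi}{y_a}}}{\sum_bw_be^{\ip{\xi}{y_b}}}.
\]
For $k\in\{1,2\}$, we introduce a class of features and its correlation with the target:
\[
\Gg_k=\Big\{w\mapsto\prod_{l=1}^kp(w,\xi_l)^{\alpha_l}:\ \xi_l\in\RR^d,\ \alpha_l\in\NN^m,\ |\alpha_l|=3\Big\},
\qquad \delta_k=\sup_{h\in\Gg_k}|\ip{f}{h}_N| .
\]
The next lemma, proved in Appendix~\ref{app:expansion}, says that these features describe the output up to order $k$. For $\rho\in\PLeb$, we let $(s,\theta,\theta')$ follow an optimal layer-wise coupling of $\rho_0$ and $\rho$~\cite[Sec.~2]{resnet}, and put $u=\theta'-\theta$. Thus $\EE|u|^2=\Wc(\rho_0,\rho)^2$.

\begin{lemma}\label{lem:expansion}
There are $R_0\in(0,1]$ and $C_0>0$, depending only on $Y$, $x$ and $M$, such that the following holds whenever $\rho_0$ is $M$-centered and $R=\Wc(\rho_0,\rho)\le R_0$.
\begin{enumerate}
\item[(a)] For $k\in\{1,2\}$, one has $|\ip{fv}{F_\rho}_N|\le C_0(\delta_kR+R^{k+1})$.
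\item[(b)] For every $w\in\Delta$,
\[
\big|F_\rho(w)-\EE[J_{\rho_0}(s,\theta,w)u]\big|\le C_0R^2,\qquad
\EE\big|J_\rho(s,\theta',w)-J_{\rho_0}(s,\theta,w)\big|^2\le C_0^2R^2 .
\]
\item[(c)] Moving each $y_a$ by at most $\sigma\le R_0$ changes $F_\rho(w)$ by at most $C_0\sigma R$.
\end{enumerate}
\end{lemma}

A flow can only move by spending risk, and part (a) limits the risk available near $\rho_0$. This forces a plateau.

\begin{proposition}\label{prop:plateau}
Let $\rho_0$ be centered, $k\in\{1,2\}$ and $0<\delta<R_0^2/4$. Suppose that $|\ip{fv}{F_\rho}_N|\le C_0(\delta R+R^{k+1})$ whenever $R=\Wc(\rho_0,\rho)\le R_0$. Then $\Ll(\rho_0)-\Ll(\rho_t)\le4C_0\eps^2\delta$ for all $t\le T$, where
\[
T=\frac{\delta^{-1/2}}{4C_0}\quad\text{if }k=2,\qquad T=\frac{\log_2(1/\delta)}{8C_0}\quad\text{if }k=1 .
\]
\end{proposition}

\begin{proof}
The function $R_t=\Wc(\rho_0,\rho_t)$ is continuous in $t$ and vanishes at $t=0$. As long as it stays below the radius in the hypothesis,
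\begin{equation}\label{eq:drop}
\Ll(\rho_0)-\Ll(\rho_t)=\eps\ip{fv}{F_{\rho_t}}_N-\tfrac12\|F_{\rho_t}\|_N^2\le C_0\eps(\delta R_t+R_t^{k+1}).
\end{equation}

Let $k=2$. While $R_t\le\sqrt\delta$, inequalities~\eqref{eq:energy} and~\eqref{eq:drop} give $R_t^2\le2C_0t\eps\delta R_t$. For $t\le T$ this means $R_t\le\eps\sqrt\delta/2$. By continuity this bound holds on all of $[0,T]$, and the right side of~\eqref{eq:drop} is at most $C_0\eps^2\delta^{3/2}$.

Let $k=1$ and $S_t=R_t+\eps\delta$. The right side of~\eqref{eq:drop} is at most $C_0S_t^2$. If $0\le t'-t\le1/(4C_0)$, then~\eqref{eq:energy} gives $S_{t'}\le S_t+S_{t'}/2$. Therefore $S_t\le2^{1+4C_0t}\eps\delta\le2\eps\sqrt\delta$ for $t\le T$, as long as~\eqref{eq:drop} applies. Since $2\sqrt\delta<R_0$, it applies on all of $[0,T]$.
\end{proof}

Although some targets are invisible at low order, every smooth target of small amplitude is realizable. The following result holds for any vocabulary and is proved in Appendix~\ref{app:exact}.

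\begin{proposition}[Exact representation]\label{prop:exact}
For every $f\in C^\infty(\Delta)$ and every $M$, there are $\eps_0,C>0$ with the following property. For every $\eps\le\eps_0$ and every $M$-centered $\rho_0$, some $\rho^*\in\PLeb$ satisfies $F_{\rho^*}=\eps fv$ on $W$ and $\Wc(\rho_0,\rho^*)\le C\eps^{1/(2d+8)}$.
\end{proposition}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $k=2$ if $m\ge2\kappa+2$ and $k=1$ otherwise, so that $k\kappa<m-1$. Proposition~\ref{prop:target} provides $f$ and $c'>0$ such that $\delta_k\le\delta:=e^{-c'n/\log^2n}$ on $W_n$ for large $n$. By Lemma~\ref{lem:expansion}(a), Proposition~\ref{prop:plateau} applies with this $\delta$. Since $\Ll(\rho_0)\ge\frac14\eps^2\int f^2$ for large $n$, the relative decrease of the risk up to time $T$ is at most $C\delta$. Taking $c$ small and $n_0$ large gives (i). Part (ii) is Proposition~\ref{prop:exact}. Part (iii) follows from Proposition~\ref{prop:prime} and the positivity criterion recalled before~\eqref{eq:source}.
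\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $\eta'=\sqrt{2\eta}/4$. By Proposition~\ref{prop:density}, there is a bounded perturbation of the value matrices, $u^*(\theta)=(0,v\,a(\omega)^\top)$, such that
\[
\Big|\int J_{\rho_0}(s,\theta,w)u^*(\theta)\dd\rho_0-f(w)v\Big|\le\eta'\qquad\text{for all }w\in W .
\]
Let $K=1+\sup|u^*|$, and choose $T$ so that $\eta^2\int_0^T(K+\sqrt t)^{-2}\dd t>1/2$.

Since $\Ll(\rho_0)\le\eps^2/2$, inequality~\eqref{eq:energy} gives $\Wc(\rho_0,\rho_t)\le\eps\sqrt t$. So for small $\eps$, Lemma~\ref{lem:expansion} applies to $\rho_t$ for all $t\le T$. Fix such a $t$, and set $S=\eps(K+\sqrt t)$ and $r=F_{\rho_t}-\eps fv$. Under the coupling of $\rho_0$ and $\rho_t$, the vector $u-\eps u^*(\theta)$ has $L^2$ norm at most $S$. By Lemma~\ref{lem:expansion}(b),
\[
\big|\EE[J_{\rho_t}(s,\theta',w)(u-\eps u^*(\theta))]-r(w)\big|\le\eps\eta'+2C_0S^2\le2\eps\eta'
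\]
on $W$, once $\eps$ is below a threshold independent of the training set. Testing~\eqref{eq:gradient} against $u-\eps u^*$ yields
\[
S\,|\nabla\Ll|(\rho_t)\ge\|r\|_N\big(\|r\|_N-2\eps\eta'\big).
\]
Suppose $\Ll(\rho_T)>\eta\eps^2$. Then $\|r\|_N>4\eps\eta'$ for all $t\le T$, so the right side exceeds $\eta\eps^2$. Consequently
\[
\Ll(\rho_0)\ge\int_0^T|\nabla\Ll|^2(\rho_t)\dd t\ge\eps^2\eta^2\int_0^T\frac{\mathrm dt}{(K+\sqrt t)^2}>\frac{\eps^2}2,
\]
a contradiction.
\end{proof}

\section{Arithmetic analysis of the features of Attention}\label{sec:arithmetic}

We now encode contexts by polynomials. The differences $y_a-y_b$ generate a free abelian group of rank $\kappa$. Fix a basis $\gamma_1,\dots,\gamma_\kappa$ of this group and write
\[
y_a=y_*+\sum_{i=1}^\kappa b_{a,i}\gamma_i,\qquad b_a\in\NN^\kappa,\qquad \min_ab_{a,i}=0\ \text{ for each }i.
\]
Define $Z_w(X)=\sum_aw_aX^{b_a}$, a polynomial in $\kappa$ variables. With $X_i=e^{\ip{\xi}{\gamma_i}}$, we have
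\begin{equation}\label{eq:poly}
g_{\mu_w}(\xi)=\ip{\xi}{y_*}+\log Z_w(X),\qquad p_a(w,\xi)=\frac{w_aX^{b_a}}{Z_w(X)} .
\end{equation}
We also fix a unit vector $\ee$ for which the numbers $\tau_i=\ip{\ee}{\gamma_i}$ are linearly independent over $\QQ$. This excludes only countably many hyperplanes. The numbers $\ip{\ee}{y_a}$ are then distinct.

\subsection{Targets invisible at low order}

\begin{proposition}\label{prop:pde}
If $k\kappa<m-1$, there is a non-zero differential operator $\Dd=\sum_\beta c_\beta(w)\partial^\beta$ on $\Delta$, with polynomial coefficients, such that $\Dd h=0$ for all $h\in\Gg_k$.
\end{proposition}

\begin{proof}
Let $\mathbf X=(X^{(1)},\dots,X^{(k)})$ consist of $k\kappa$ variables. Put $\Pi=\prod_lZ_w(X^{(l)})$, and let $b$ be its total degree in $\mathbf X$. By~\eqref{eq:poly}, each $h\in\Gg_k$ is a constant multiple of $w^\alpha\Pi^{-3}$, for some $\alpha\in\NN^m$ with $|\alpha|=3k$ and some positive value of $\mathbf X$.

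By induction on $|\beta|$, the function $\Pi^{3+|\beta|}\partial_w^\beta(w^\alpha\Pi^{-3})$ is a polynomial in $(w,\mathbf X)$ of degree at most $b|\beta|$ in $\mathbf X$. So for $|\beta|\le\ell$, the polynomial $G_{\alpha\beta}=\Pi^{3+\ell}\partial_w^\beta(w^\alpha\Pi^{-3})$ has degree at most $b\ell$ in $\mathbf X$. We require that
\[
\sum_{|\beta|\le\ell}c_\beta(w)\,G_{\alpha\beta}(w,\mathbf X)=0\qquad\text{for all }\alpha\text{ with }|\alpha|=3k .
\]
Comparing the coefficients of the monomials in $\mathbf X$ gives a homogeneous linear system over the field of rational functions of $w$. It has at most $m^{3k}(b\ell+1)^{k\kappa}$ equations and $\binom{\ell+m-1}{m-1}$ unknowns. Since $k\kappa<m-1$, it has a non-zero solution for large $\ell$. Clearing denominators gives $\Dd$.
\end{proof}

A function $\Dd^*\phi$, with $\phi$ compactly supported, is orthogonal to $\Gg_k$ in $L^2(\Delta)$. If $\phi$ is nearly analytic, this orthogonality survives discretization with a very small error.

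\begin{proposition}\label{prop:target}
If $k\kappa<m-1$, there are a non-zero $f\in C_c^\infty(\operatorname{int}W)$ with $|f|\le1$ and a constant $c>0$ such that, on the training set $W_n$, one has $\delta_k\le e^{-cn/\log^2n}$ for all large $n$.
\end{proposition}

\begin{proof}
Let $A_j=j!\log^{2j}(j+3)$. Call a family of functions \emph{tame} if there is one constant $C$ such that $|\partial^\beta\psi|\le C^{1+|\beta|}A_{|\beta|}$ for all $\beta$ and all members $\psi$. We have $\binom jiA_iA_{j-i}\le A_j$ and $A_{j+1}\le C^{j+1}A_j$. Hence tameness is preserved by products and by differentiation.

\proofpart{The features are tame on $W$}
Let $w\in W$, and let $\zeta\in\mathbb C^m$ satisfy $|\zeta_a|\le w_a/2$. Replacing $w$ by $w+\zeta$ reduces the modulus of the denominator of $p_a$ by at most a half. Thus $|p_a(w+\zeta,\xi)|\le3$ for every real $\xi$. The members of $\Gg_k$ are therefore holomorphic and uniformly bounded on a fixed complex neighborhood of $W$, and Cauchy's estimates apply.

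\proofpart{Choice of the target}
Let $a_0\ge a_1\ge\dots>0$ be summable. The infinite convolution of the uniform densities on $[0,a_i]$ is a smooth probability density supported in $[0,\sum a_i]$, whose $j$-th derivative is bounded by $2^j/(a_0\cdots a_j)$~\cite[Thm.~1.3.5]{hormander}. Take $a_i$ proportional to $1/((i+2)\log^2(i+2))$, translate, and form a tensor product. This gives tame functions $\chi$ on $\RR^{m-1}$ with $\chi(0)\ne0$ and arbitrarily small support.

Choose $\beta$ of maximal length with $c_\beta\not\equiv0$, and $w^*\in\operatorname{int}W$ with $c_\beta(w^*)\ne0$. Set
\[
\phi(w)=(w-w^*)^\beta\chi(w-w^*),\qquad f=\Dd^*\phi=\sum_{\beta'}(-\partial)^{\beta'}(c_{\beta'}\phi),
\]
with $\phi$ supported in $\operatorname{int}W$. Then $f$ is tame, and $f(w^*)=\pm\beta!\,c_\beta(w^*)\chi(0)\neq0$. We rescale so that $|f|\le1$. For every $h\in\Gg_k$, we have $\int fh=\int\phi\,\Dd h=0$.

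\proofpart{Discretization}
The family $\{fh:h\in\Gg_k\}$ is tame and supported in $\operatorname{int}W$. Apply Poisson summation, and integrate by parts $\ell\ge m$ times in the direction of the largest frequency. The zero mode vanishes, so
\[
\Big|n^{1-m}\sum_{w\in W_n}(fh)(w)\Big|\le\sum_{j\in\ZZ^{m-1}\setminus\{0\}}\big|\widehat{fh}(2\pi nj)\big|
\le\sum_{j\ne0}\frac{C^{1+\ell}A_\ell}{(n|j|_\infty)^\ell}
\le C\Big(\frac{C\ell\log^2(\ell+3)}n\Big)^\ell .
\]
Take $\ell=\lfloor c_1n/\log^2n\rfloor$ with $c_1$ small. The right side is then at most $Ce^{-\ell}$, uniformly in $h$. Since $\#W_n\ge cn^{m-1}$, the result follows.
\end{proof}

\subsection{Density of the features at full rank}

Without additive relations, no continuous target on $W$ is invisible at first order.

\begin{proposition}\label{prop:density}
Assume $\kappa=m-1$, and let $\rho_0$ have full query support. The functions
\[
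w\mapsto\int\ip{a(\omega)}{\nabla g_{\mu_w}(Qx+q)}\dd\rho_0 ,
\]
with $a$ bounded, measurable and $\RR^d$-valued, are dense in $C(W)$.
\end{proposition}

\begin{proof}
Let a finite signed measure $\nu$ on $W$ annihilate these functions. By full support and continuity, $\int\nabla g_{\mu_w}(\xi)\dd\nu(w)=0$ for every $\xi$. As $g_{\mu_w}(0)=0$, also $\int g_{\mu_w}(\xi)\dd\nu(w)=0$.

Relabel the tokens so that $y_m$ maximizes $\ip{\ee}{y_a}$. The numbers $\sigma_a=\ip{\ee}{y_m-y_a}$, $a<m$, are positive and linearly independent over $\QQ$. We have
\[
g_{\mu_w}(r\ee)=r\ip{\ee}{y_m}+\log w_m+\log\Big(1+\sum_{a<m}\frac{w_a}{w_m}e^{-r\sigma_a}\Big).
\]
For large $r$, the last term expands, absolutely and uniformly on $W$, as
\[
\sum_{\alpha\in\NN^{m-1}\setminus\{0\}}(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}\,e^{-r\ip{\alpha}{\sigma}}\prod_{a<m}\Big(\frac{w_a}{w_m}\Big)^{\alpha_a}.
\]
The exponents $\ip{\alpha}{\sigma}$ are positive and distinct, and finitely many lie below any bound. Integrate against $\nu$ and let $r\to\infty$. The coefficients vanish one at a time, so $\nu$ annihilates every non-constant monomial in the ratios $w_a/w_m$. These monomials span an algebra that separates the points of $W$ and vanishes nowhere. By the Stone--Weierstrass theorem, $\nu=0$.
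\end{proof}

\subsection{Independence of contexts of prime length}

The criterion for discrete contexts in~\cite[Prop.~9]{source} asks that different contexts share no difference of tokens, so it does not apply to ours. We replace it by an irreducibility argument. Write $\mathbf 1=(1,\dots,1)$.

\begin{proposition}\label{prop:prime}
Let $E_Y$ be the set of $w\in\Delta$ for which $Z_w$ is divisible in $\RR[X]$ by a non-constant $P\in\ZZ[X]$ with $P(\mathbf 1)=1$. Then $E_Y$ is the intersection of $\Delta$ with a finite union of proper affine subspaces. For every prime $n$, the contexts $\mu_w$ with $w\in(\Delta\setminus E_Y)\cap n^{-1}\ZZ^m$ are strongly independent.
\end{proposition}

\begin{proof}
Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients. For polynomials of bounded degree, compactness gives $\|P\|_1\|P'\|_1\le C\|PP'\|_1$. Suppose $Z_w=PP'$ and $P(\mathbf 1)=1$. Then $\|P'\|_1\ge P'(\mathbf 1)=1$ and $\|Z_w\|_1=1$, so $\|P\|_1\le C$. Thus only finitely many integer polynomials $P$ occur. For each non-constant one, the set of $w\in\RR^m$ with $P\mid Z_w$ is a linear subspace. It is proper, because the monomials $X^{b_a}$ have no common factor, and so it does not contain $\Delta$. This proves the first claim.

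Let $n$ be prime and $w\in(\Delta\setminus E_Y)\cap n^{-1}\ZZ^m$. If $Z_w$ were reducible over $\QQ$, Gauss's lemma would give $nZ_w=PP'$ with non-constant integer factors. Then $P(\mathbf 1)P'(\mathbf 1)=n$, so one factor would take the value $\pm1$ at $\mathbf 1$, which is excluded. Hence these polynomials $Z_w$ are irreducible over $\QQ$. No two are proportional, since $Z_w(\mathbf 1)=1$. They are therefore pairwise coprime in $\QQ[X]$, and so also in $\RR[X]$.

Now suppose that $c_0r+\sum_wc_w\,g_{\mu_w,\ee}(r)=0$ for all $r\in\RR$. Let $\partial=\sum_i\tau_iX_i\partial_{X_i}$. Differentiating and using~\eqref{eq:poly}, we see that
\[
\sum_wc_w\frac{\partial Z_w}{Z_w}
\]
is constant along the curve $X_i=e^{r\tau_i}$. Distinct monomials restrict to distinct exponentials on this curve, so no non-zero polynomial vanishes on it. The sum is therefore constant as a rational function. By coprimality, $Z_w$ divides $c_w\partial Z_w$. If $c_w\ne0$, comparing degrees shows that $\partial Z_w$ is a scalar multiple of $Z_w$. Then all the numbers $\ip{b_a}{\tau}$ are equal, which is false. So every $c_w$ vanishes, and then $c_0=0$.
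\end{proof}

\subsection{Examples and stability}

\begin{example}[A parallelogram]
Suppose $y_1+y_2=y_3+y_4$, and treat $w_1,\dots,w_m$ as free positive variables. Since
\[
\partial_{w_a}\partial_{w_b}\log\sum_iw_ie^{\ip{\xi}{y_i}}=-\frac{e^{\ip{\xi}{y_a+y_b}}}{\big(\sum_iw_ie^{\ip{\xi}{y_i}}\big)^2},
\]
every attention head is annihilated by $\partial_{w_1}\partial_{w_2}-\partial_{w_3}\partial_{w_4}$. This is the simplest form of the obstruction. One such relation gives $\kappa<m-1$, and hence unbounded training times, whatever the other tokens are.
\end{example}

\begin{example}[Four tokens]
Let $d=2$, $Y=\{(0,0),(1,0),(2,0),(3,0)\}$ and $x=(0,1)$. Here $\kappa=1$ and $m=2\kappa+2$. Let $W$ be a small ball around $(6,11,6,1)/24$, at which $Z_w=(X+1)(X+2)(X+3)/24$. On $W$ all roots of $Z_w$ are real and negative. A non-constant integer divisor $P$ then has $|P(1)|>1$, so $W\cap E_Y=\emptyset$. With FixUp and standard Gaussian $(Q,q)$, all parts of Theorem~\ref{thm:slow} apply for large primes $n$ and small $\eps$, with $T_n=\exp(cn/\log^2n)$.
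\end{example}

A long plateau remains if the training set is subsampled and the additive relations hold only approximately.

\begin{proposition}[Stability]\label{prop:stability}
Assume $m\ge2\kappa+2$, let $f$ be the target constructed for Theorem~\ref{thm:slow}, and fix $M$. There is $c>0$ with the following property. Let $n\ge2$, $N\ge1$ and $\sigma\ge0$ satisfy
\[
\delta:=e^{-cn/\log^2n}+N^{-1/2}+\sigma\le c .
\]
Draw $w^1,\dots,w^N$ independently and uniformly from $W_n$. In each context, move each $y_a$ arbitrarily by at most $\sigma$. Then, with probability at least $0.9$, for every $M$-centered $\rho_0$ and every $\eps\in(0,1]$,
\[
\Ll(\rho_t)\ge\tfrac12\Ll(\rho_0)>0\qquad\text{for all }t\le c\,\delta^{-1/2}.
\]
\end{proposition}

\begin{proof}
The functions $fh$, $h\in\Gg_2$, form a tame family supported in $(0,1)^{m-1}$. Their Fourier coefficients on the unit torus are therefore dominated by one summable sequence. For each character, the expected deviation of the sample mean from the mean over $W_n$ is at most $N^{-1/2}$. By Proposition~\ref{prop:target} and Markov's inequality, $\delta_2\le C\delta$ with probability at least $0.95$. For small $c$ both $n$ and $N$ are large, and Chebyshev's inequality gives $\|f\|_N^2\ge\frac14\int f^2$ with probability at least $0.95$.

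On these events, parts (a) and (c) of Lemma~\ref{lem:expansion} give the hypothesis of Proposition~\ref{prop:plateau} for the perturbed contexts, with $k=2$ and $C\delta$ in place of $\delta$. The proof of that proposition uses only this hypothesis, \eqref{eq:energy} and $F_{\rho_0}=0$. It shows that the relative decrease of the risk is at most $C\delta\le1/2$ up to a time of order $\delta^{-1/2}$.
\end{proof}

\section{Conclusion}

Independence of the contexts makes the tangent kernel of attention positive definite, but it does not control the training time. On every rational vocabulary with at least $2d+2$ tokens, gradient flow from a centered initialization needs a time almost exponential in the context length to learn some fixed, smooth, realizable target. In the sense of Corollary~\ref{cor:dichotomy}, a bound uniform in the context length holds exactly for the vocabularies without rational affine relations.

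Our constants depend on the vocabulary and we have not estimated them, so the results give no numerical prediction for finely quantized embeddings. We do not claim that the lower bounds are tight. In particular, we do not know whether superpolynomial plateaus occur for every vocabulary with $\kappa+2\le m\le2\kappa+1$. Gradient noise, MLP blocks, normalization and causal masks lie outside the model studied here.

\appendix

\section{Proofs of Section~\ref{sec:training}}

\subsection{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

Here constants depend only on $Y$, $x$ and $M$. We assume $R\le1$ and work on the ball $|z-\bar z|\le1$.

\proofpart{Elementary fields}
Block $i$ of $\Mm_\omega$ equals $\sum_ap_az_a$, where $p$ is the softmax of the scores $\log w_a+\ip{Qz_i+q}{z_a}$. The derivative of $p_b$ in the $a$-th score is $p_b(1_{a=b}-p_a)$, and the scores are affine in $\omega$ and polynomial in $z$. Hence, for $j,l\le2$, each entry of $\D_\omega^l\D_z^j[\Mm_\omega]_i$ is a polynomial in $p$ of degree at most $1+j+l$. Its coefficients do not depend on $w$ and are bounded by $C(1+|\omega|)^j$. In particular,
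\begin{equation}\label{eq:bounds}
|\D_\omega^l\D_z^j\Mm_\omega|\le C(1+|\omega|)^j .
\end{equation}

Call $B$ an \emph{elementary field of scale $1+|\omega|$} if $B=V\Mm_\omega$ or $B=V\,\D_\omega\Mm_\omega\cdot\dot\omega$, with $|V|,|\dot\omega|\le1$. Let $B$ and $B'$ be elementary, with $B$ of scale at most $\Omega$. At $z=\bar z$, the entries of $[B]_0$ and $[\D_zB]_0$ are polynomials of degree at most $3$ in a single vector $p(w,\xi)$. The same is true of each block of $B'$, with its own $\xi$. Since $\sum_ap_a=1$, all these polynomials can be made homogeneous of degree $3$. For the same reason $\delta_1\le C\delta_2$. Summing over the blocks of $B'$, we obtain for $k\in\{1,2\}$
\begin{equation}\label{eq:correlations}
\big|\ip{fv}{[B(\cdot,\bar z)]_0}_N\big|\le C\delta_k,\qquad
\big|\ip{fv}{[\D_zB(\cdot,\bar z)B'(\cdot,\bar z)]_0}_N\big|\le C\Omega\,\delta_2 .
\end{equation}

\proofpart{First-order expansion}
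Because $\rho_0$ is centered, the velocity field of $\rho$ at depth $s$ is $b_s=\EE[\Aa_{\theta'}-\Aa_\theta\mid s]$. Write
\[
\Aa_{\theta'}-\Aa_\theta=(V'-V)\Mm_{\omega'}+\int_0^1V\,\D_\omega\Mm_{\omega+r(\omega'-\omega)}\cdot(\omega'-\omega)\dd r .
\]
This is a superposition of elementary fields, with weights independent of $w$. The total weight is at most $(1+M)|u|$, and the scales are at most $\Omega=1+|\omega|+|u|$. We have $\EE|u|\le R$ and $\EE[|u|\Omega]\le CR$. By~\eqref{eq:bounds},
\begin{equation}\label{eq:small}
\int_0^1\Big(\sup_z|b_s|+\sup_z|\D_zb_s|\Big)\dd s\le CR .
\end{equation}
For small $R_0$ the trajectory therefore stays in the ball, and
\begin{equation}\label{eq:first}
|z(s)-\bar z|\le CR,\qquad z(s)-\bar z=\int_0^sb_r(\bar z)\dd r+O(R^2),\qquad U(s)=\mathrm{Id}+O(R).
\end{equation}
Together with~\eqref{eq:correlations}, this proves (a) for $k=1$.

\proofpart{Second-order expansion}
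An elementary field of scale at most $\Omega$ satisfies
\[
|B(z(s))-B(\bar z)-\D_zB(\bar z)(z(s)-\bar z)|\le C\min(\Omega R,\Omega^2R^2).
\]
The minimum matters, because $\rho$ has only two moments. We use the quadratic bound where $|u|\le1+|\omega|$ and the linear bound elsewhere. This gives
\[
\EE\big[|u|\min(\Omega R,\Omega^2R^2)\big]\le4R^2\,\EE\big[|u|(1+|\omega|)^2\big]+2R\,\EE|u|^2\le CR^3,
\]
by the Cauchy--Schwarz inequality and the fourth moment bound on $\rho_0$. Using~\eqref{eq:small} and~\eqref{eq:first}, we conclude that, uniformly in $w$,
\[
z(1)-\bar z=\int_0^1b_s(\bar z)\dd s+\int_0^1\!\!\int_0^s\D_zb_s(\bar z)\,b_r(\bar z)\dd r\dd s+O(R^3).
\]
Take block $0$ and pair it with $fv$. By~\eqref{eq:correlations}, the first term contributes at most $C\delta_2R$. The second contributes at most $C\delta_2\,\EE[|u|\Omega]\,\EE|u|\le C\delta_2R^2$. This proves (a) for $k=2$.

\proofpart{Proof of (b)}
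As $|V|\le M$, the bounds~\eqref{eq:bounds} give, for every $\theta''\in\Theta$,
\[
|\D_\theta\Aa_{\theta''}(z)-\D_\theta\Aa_\theta(\bar z)|\le C|\theta''-\theta|+C(1+|\omega|)|z-\bar z| .
\]
At $z=\bar z$ this implies $|\Aa_{\theta'}-\Aa_\theta-\D_\theta\Aa_\theta\,u|\le C|u|^2$, so the first estimate follows from~\eqref{eq:first}. Now take $\theta''=\theta'$ and $z=z(s)$. With the bound on $U(s)$, we get $|J_\rho(s,\theta',w)-J_{\rho_0}(s,\theta,w)|\le C|u|+C(1+|\omega|)R$. This gives the second estimate.

\proofpart{Proof of (c)}
For small $R_0$ the perturbed trajectory also stays in the ball. By~\eqref{eq:small} and Gr\"onwall's lemma, it remains within $C\sigma$ of $z(s)$. Using~\eqref{eq:small} again, the two displacements of the query differ by at most $C\sigma R$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

We first build layers whose velocity is a function of the token times a function of the context. Let $\mathcal K$ be the space of real Schwartz functions $K$ on $\RR$ with $\hat K\in C_c^\infty(\RR\setminus\{0\})$. With $\ee$ as in Section~\ref{sec:arithmetic}, put
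\[
h_K(\mu)=\int_\RR g_{\mu,\ee}'(r)K(r)\dd r .
\]
For $(a,r)\in\RR^d\times\RR$ and a unit vector $v'$, consider the head $Q=\ee a^\top$, $q=r\ee$, $V=v'\ee^\top$. It gives a token $y$ the velocity $g'_{\mu,\ee}(\ip{a}{y}+r)\,v'$, and it has $|\omega|=|(a,r)|$.

\begin{lemma}\label{lem:product}
For $K\in\mathcal K$ and real $\psi\in C_c^\infty(\RR^d)$, there is a real Schwartz function $\nu$ on $\RR^{d+1}$, depending bilinearly on $(K,\psi)$, such that
\[
\int g'_{\mu,\ee}(\ip{a}{y}+r)\,\nu(a,r)\dd a\dd r=\psi(y)\,h_K(\mu)
\]
for all $y\in\RR^d$ and all compactly supported probability measures $\mu$. If $\psi$ is supported in a fixed ball, the \emph{cost} $\int(1+|(a,r)|)|\nu|$ is at most $C_K\|\psi\|_{C^{d+3}}$.
\end{lemma}

\begin{proof}
Define $\hat\nu(\zeta,\tau)=\psi(\zeta/\tau)\hat K(\tau)$, extended by zero at $\tau=0$. This function is smooth, compactly supported and Hermitian, so $\nu$ is real and Schwartz. The image of $\nu$ under $(a,r)\mapsto\ip{a}{y}+r$ has Fourier transform $\hat\nu(\tau y,\tau)=\psi(y)\hat K(\tau)$. It therefore equals $\psi(y)K$. Integrating the bounded function $g'_{\mu,\ee}$ gives the identity. Integration by parts gives $|\nu|\le C_K\|\psi\|_{C^{d+3}}(1+|(a,r)|)^{-d-3}$, which bounds the cost.
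\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $h_K(w)=h_K(\mu_w)$. These functions are smooth on $\Delta$, by the uniform holomorphy of $p_a(\cdot,\xi)$ shown in the proof of Proposition~\ref{prop:target}.

\proofpart{The features embed the window}
A bounded continuous function orthogonal to $\mathcal K$ has Fourier transform supported at the origin, and so is constant. This has three consequences.
\begin{itemize}
\item The $h_K$ have no common zero, since $g'_{\mu_w,\ee}$ is not constant.
\item They separate points. Indeed $g'_{\mu_w,\ee}-g'_{\mu_{w'},\ee}$ tends to $0$ at $+\infty$. If it is constant, then $g_{\mu_w,\ee}=g_{\mu_{w'},\ee}$, and so $w=w'$.
\item They separate tangent vectors. Let $\sum_a\dot w_a=0$. The derivative of $g_{\mu_w,\ee}$ along $\dot w$ is
\[
G(r)=\frac{\sum_a\dot w_ae^{r\ip{\ee}{y_a}}}{\sum_aw_ae^{r\ip{\ee}{y_a}}} ,
\]
which is bounded and has bounded derivative. If $G'$ is constant, then $G\equiv G(0)=0$, and so $\dot w=0$.
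\end{itemize}
By compactness, finitely many of these functions form a nowhere vanishing immersion on a compact neighborhood of $W$. An immersion separates the distinct pairs near the diagonal, and finitely many more functions separate the remaining pairs. After rescaling, we obtain a nowhere vanishing embedding $h=(h_1,\dots,h_L)$ of a neighborhood of $W$ into $(-1,1)^L$.

There are then smooth $2\pi$-periodic functions $\Phi_i$ on $\RR^L$ with $\Phi_i\circ h=fh_i/|h|^2$ on $W$. Expand them in Fourier series, and list all the terms by increasing frequency. This gives
\begin{equation}\label{eq:series}
f(w)=\sum_{j\ge1}c_j\,h_{i_j}(w)\cos\big(\ip{k_j}{h(w)}+\vartheta_j\big),\qquad w\in W,
\end{equation}
where $|k_j|\le Cj$ and $c_j$ decays faster than every power of $j$.

\proofpart{Three flows for each term}
Choose a unit vector $v'\perp v$, which is possible since $d\ge2$. Since $x\notin Y$, we can choose $\chi\in C_c^\infty(\RR^d)$ equal to $1$ on a ball around $x$ and to $0$ on $Y$. Put $\sigma=\eps^{1/(d+4)}$ and $\sigma_j=\sigma j^{-3}$. For $j=1,2,\dots$ in turn, let the tokens follow each of these velocity fields for unit time:
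\begin{gather*}
\sigma_j\ip{k_j}{h(\mu)}\,\chi(y)\,v',\\
\eps c_j\,h_{i_j}(\mu)\,\chi(y)\cos\big(\ip{y-x}{v'}/\sigma_j+\vartheta_j\big)\,v,\\
-\sigma_j\ip{k_j}{h(\mu)}\,\chi(y)\,v' .
\end{gather*}
All three vanish on $Y$, so the context $\mu_w$ does not move. The first writes $\sigma_j\ip{k_j}{h(w)}$ in the $v'$ coordinate of the displacement of the query. The second adds $\eps$ times the $j$-th term of~\eqref{eq:series} to its $v$ coordinate. The third resets the $v'$ coordinate to zero. The displacement is always $O(\sigma+\eps)$, so for small $\eps$ the query stays where $\chi=1$, and this description is exact.

Each field is realized by Lemma~\ref{lem:product}. The total cost is
\[
\Gamma\le C\sum_j\sigma_j|k_j|+C\eps\sum_j|c_j|\sigma_j^{-d-3}\le C\big(\sigma+\eps\sigma^{-d-3}\big)\le C\eps^{1/(d+4)} .
\]
We take $\eps_0$ small enough that $\Gamma\le1$. If $\Gamma=0$, then $f=0$ on $W$ and we take $\rho^*=\rho_0$.

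\proofpart{The parameter distribution}
List the fields of non-zero cost in order, with densities $\nu_l$, directions $v_l\in\{v,v'\}$ and costs $\Gamma_l$. Partition $[0,1)$ into consecutive intervals $I_l$ of lengths $\Gamma_l/\Gamma$. Let $\pi_l$ be the image of the measure
\[
\frac{\Gamma}{\Gamma_l}\,\frac{|\nu_l(a,r)|}{1+|(a,r)|}\dd a\dd r
\]
under the map that assigns to $(a,r)$ the head
\[
Q=\ee a^\top,\qquad q=r\ee,\qquad V=\operatorname{sign}(\nu_l(a,r))\,\big(1+|(a,r)|\big)\,v_l\ee^\top .
\]
Its mass $\beta_l$ is at most $\Gamma$, and its second moment is at most $2\Gamma$. For $s\in I_l$, define
\[
\rho^*(\cdot|s)=(1-\beta_l)\,\rho_0(\cdot|s)+\pi_l .
\]
Then $\rho^*\in\PLeb$. The part coming from $\rho_0$ produces no velocity, so the velocity on $I_l$ is $\Gamma/\Gamma_l$ times the $l$-th field. The forward pass thus performs the flows above in order. It is continuous at $s=1$, so~\eqref{eq:series} gives $F_{\rho^*}=\eps fv$ on $W$.

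Finally, leave the common mass of $\rho_0$ and $\rho^*$ in place and couple the remainder arbitrarily in each layer. This gives
\[
\Wc(\rho_0,\rho^*)^2\le4\Gamma+2\Gamma\int|\theta|^2\dd\rho_0\le C\eps^{1/(d+4)} . \qedhere
\]
\end{proof}

\end{document}
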